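\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PROP}{\mathsf{PROP}}
\newcommand{\QS}{\mathsf{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ex}{ex}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Fair Orientations of Chores:\\ Tight Share Guarantees for Subadditive and Monotone Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the allocation of indivisible chores with non-additive costs when each chore must go to an agent to whom it is relevant. An agent's benchmark is the bundle she would receive if every chore were assigned independently and uniformly among its relevant agents. For additive costs, the expected cost of this random bundle is the refined proportional share of Sun, Wang, and Li.

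For monotone subadditive costs and arbitrary relevance, we prove that some allocation leaves every agent with at most twice this expected cost after one chore is removed. The factor $2$ is optimal, even on simple graphs and even if any fixed number of chores may be removed. For arbitrary monotone costs, we prove that in some allocation every bundle, after one chore is removed, splits into two parts that each cost at most the $1/\eu$-quantile of the owner's random cost. None of the three parameters (one chore, two parts, and $1/\eu$) can be lowered. Both guarantees extend to arbitrary assignment probabilities. Given value oracles, the factor $2+\epsilon$ and the quantile $1/\eu+\epsilon$ can be achieved in randomized polynomial time.
\end{abstract}

\section{Introduction}

Proportionality asks that no participant fare worse than under an even split. It can fail when items are indivisible, but for additive valuations it can always be met up to one item \citep{AMS20}. In many applications, an item can be given to only some of the agents: a repair needs a nearby crew, and a course needs a qualified instructor. Such constraints are described by a hypergraph whose vertices are agents and whose edges are items, and a feasible allocation is called an \emph{orientation} \citep{CFKS23}. Sun, Wang, and Li \citep{SWL26} adapted proportionality to this model. In their refined share, an item $e$ that is relevant to $n_e$ agents contributes a $1/n_e$ fraction of its value to the share of each of them. They proved that, for additive valuations, this share can be met up to one item (PROP1), and they asked for further fairness notions that apply under arbitrary relevance.

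The costs of chores are often not additive. Two repairs at one site share the travel, while two jobs with clashing deadlines are worse together than apart. For such costs the usual shares cannot be approximated within a constant, even without relevance constraints. Suppose that there are $n$ agents and $m>n$ chores, and that every non-empty bundle costs $1$. Then some agent pays $n$ times a $1/n$ fraction of the total cost, even after one chore is removed. The maximin share cannot be approximated better than $\min\{n,\log m/\log\log m\}$, already for submodular costs \citep{LWZ23}.

The refined share suggests another benchmark. It equals an agent's expected cost under the lottery that assigns each chore independently to a uniformly random relevant agent, and this description makes sense for every cost function. We therefore ask whether one orientation can be nearly as good for \emph{all} agents as the lottery is for each of them. Running the lottery does not achieve this: with $n$ unit chores relevant to $n$ agents, every share is $1$, but some agent typically receives about $\log n/\log\log n$ chores.

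In this paper, we answer the question with optimal constants. We use the mean of the lottery for monotone subadditive costs, and its quantiles for arbitrary monotone costs.

\subsection{Our Contribution}

Agent $i$ has a set $E_i$ of relevant chores and a monotone cost function $c_i$. Her \emph{random bundle} $R_i$ contains each $e\in E_i$ independently with probability $1/n_e$. We write $\eu$ for Euler's number.

\paragraph{Proportionality}
Define the proportional share of agent $i$ by
\[
\PROP_i=\Ex[c_i(R_i)].
\]
An orientation is $\alpha$-PROP1 if every agent $i$ has cost at most $\alpha\cdot\PROP_i$ after removing at most one of her chores.
\begin{itemize}
\item For monotone subadditive costs and arbitrary relevance, a $2$-PROP1 orientation exists. A $(2+\epsilon)$-PROP1 orientation can be computed from value oracles in randomized polynomial time (Theorem~\ref{thm:prop}).
\item No factor below $2$ is possible for this class. This holds on simple bipartite graphs, with chores that are arbitrarily small relative to the shares, and with any fixed number of removed chores (Theorem~\ref{thm:lower}).
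\end{itemize}
Subadditivity alone gives the factor $\max_e n_e$, which is $2$ on graphs and can be $n$ in general. Our results show that this bound is already optimal on graphs, and that the same factor $2$ can be reached on every hypergraph. We also obtain the factor $\eu/(\eu-1)$ for XOS costs, and an extension to valuations that are the difference of a submodular value for goods and a subadditive cost for chores.

\paragraph{Quantile shares}
For arbitrary monotone costs, we compare an agent's bundle with a quantile of $c_i(R_i)$, as Babichenko, Feldman, Holzman, and Narayan \citep{BFHN24} proposed for goods. This comparison depends only on how the agent ranks bundles.
\begin{itemize}
\item For monotone costs and arbitrary relevance, there is an orientation in which every bundle, after removing at most one chore, splits into two parts that each cost at most the $1/\eu$-quantile of $c_i(R_i)$. The quantile $1/\eu+\epsilon$ can be achieved from value oracles in randomized polynomial time (Theorem~\ref{thm:quantile}).
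\item Each parameter is optimal. With one removed chore, a lower quantile fails for every number of parts. A single part fails for every quantile below $1$ and every fixed number of removed chores. Without removing a chore, every quantile below $1$ fails (Proposition~\ref{prop:quantile-tight}).
\end{itemize}

\paragraph{Arbitrary entitlements}
The positive results for chores hold when $1/n_e$ is replaced by the entries $x_{ie}$ of any fractional allocation. They therefore cover the unconstrained model, with equal or unequal entitlements. They can also be read as extensions of the rounding theorem of Lenstra, Shmoys, and Tardos \citep{LST90}: for monotone subadditive loads, every fractional assignment of jobs can be rounded so that each machine carries at most twice its expected load under independent rounding, plus one job.

\paragraph{Technique}
We eliminate cycles from a fractional orientation and round the remaining forest, as in \citep{LST90,SWL26}. Along a cycle, each agent takes more of one chore and less of another. We thus need a continuous extension of her cost that is concave along such exchanges. The usual multilinear extension does not have this property. Our key observation is that if a share $y$ of a chore is interpreted as receiving it with probability $1-\exp(-\lambda y)$, for any $\lambda>0$, then the expected cost is concave along exchanges for \emph{every} monotone cost function (Lemma~\ref{lem:concave}). With $\lambda=\ln 2$, a fully assigned chore is counted with probability $1/2$. The rounding then controls the cost of a random half of each bundle, which yields both the factor $2$ and the split into two parts.

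\subsection{Other Related Work}

The closest rounding result is that of Chekuri, Kulkarni, Mehta, and Vondr\'ak \citep{CKMV25}. They eliminate cycles for goods with submodular valuations, using the convexity of the multilinear extension along exchanges. Our Lemma~\ref{lem:round} is their argument, stated for an abstract potential. Rounding with potentials of this kind goes back to pipage rounding \citep{AS04,HO14}. The substitution $y\mapsto 1-\exp(-y)$ is the Poisson rounding of Dughmi, Roughgarden, and Yan \citep{DRY11}, who showed that it gives a concave function for sums of matroid rank functions. We need concavity only along exchanges, and we show that monotonicity suffices for this. For submodular costs, the factor $\eu/(\eu-1)$ can also be derived from the correlation gap \citep{ADSY10} and additive rounding. That route is unavailable for XOS and subadditive costs, whose correlation gap is unbounded.

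The form of our guarantees was suggested by Talagrand's discrete convexity problem \citep{Tal10}. Li \citep{Li26} solved its fractional version by showing that a $p$-spread random set can be covered by two, possibly dependent, Bernoulli-$p$ random sets. Fang and Wang \citep{FW26} proved a related domination theorem for randomly thinned sets. Those theorems concern a single random set, whereas we need one allocation that satisfies all agents. Our proofs do not use them.

For goods without relevance constraints, a constant quantile share was shown to be feasible in \citep{BFHN24} under the rainbow Erd\H{o}s matching conjecture, and Jain, Mizgerd, and Ravichandran \citep{JMR26} proved an unconditional result for a thinned random bundle. In the orientation model, EF1 orientations exist for monotone goods \citep{DEGK24}, and PROPm orientations exist for additive valuations on multigraphs \citep{LSW26}. Maximin shares of goods on multigraphs are studied in \citep{CM25}.

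\section{Preliminaries}

\subsection{The Orientation Model}

There is a set $N$ of $n$ agents and a set $E$ of $m$ items. Agent $i$ has a set $E_i\subseteq E$ of relevant items. For $e\in E$, let $N_e=\{i: e\in E_i\}$ and $n_e=|N_e|\ge 1$. An \emph{orientation} is a partition $\pi=(\pi_i)_{i\in N}$ of $E$ with $\pi_i\subseteq E_i$ for all $i$, where parts may be empty. The instance is a \emph{simple graph} if $n_e=2$ for all $e$ and no two agents share more than one relevant item. It is \emph{unconstrained} if $E_i=E$ for all $i$.

Unless stated otherwise, all items are chores. Agent $i$ has a cost function $c_i:2^E\to\mathbb{R}_{\ge0}$ with $c_i(\emptyset)=0$ and $c_i(S)=c_i(S\cap E_i)$. Costs are always \emph{monotone}, that is, $c_i(S)\le c_i(T)$ for $S\subseteq T$. A set function $f$ is \emph{subadditive} if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$, and \emph{submodular} if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$. It is \emph{XOS} if it is the maximum of finitely many non-negative additive functions.

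A \emph{fractional orientation} is a matrix $x\in[0,1]^{N\times E}$ with $\sum_i x_{ie}=1$ for every $e$ and $x_{ie}=0$ whenever $e\notin E_i$. We write $x_i$ for its $i$th row and $\supp x_i=\{e:x_{ie}>0\}$. The \emph{uniform} fractional orientation has $x_{ie}=1/n_e$ for all $e\in E_i$.

For $z\in[0,1]^E$, let $R(z)$ be the random set that contains each $e$ independently with probability $z_e$. The \emph{multilinear extension} of a set function $f$ is $F_f(z)=\Ex[f(R(z))]$. It is non-decreasing in each coordinate when $f$ is monotone. We write $\one_S$ for the indicator vector of $S$, and we apply scalar functions to vectors coordinatewise.

Our algorithms access costs through value oracles with rational answers, and they take a rational $x$ as input. \emph{Randomized polynomial time} means success with probability at least $1-\delta$, in time polynomial in $n$, $m$, $1/\epsilon$, $\log(1/\delta)$, and the encoding lengths of $x$ and of the oracle answers.

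\subsection{Solution Concepts}

Fix a fractional orientation $x$, which is the uniform one unless another is specified. The random bundle of agent $i$ is $R_i=R(x_i)$. For $q\in(0,1)$, her \emph{proportional share} and her \emph{$q$-quantile share} are
\[
\PROP_i=\Ex[c_i(R_i)]
\qquad\text{and}\qquad
\QS_i(q)=\min\{t:\Pr[c_i(R_i)\le t]>q\}.
\]
A smaller $q$ gives a more demanding share.

\begin{definition}[$\alpha$-PROP$k$]
An orientation $\pi$ is $\alpha$-proportional up to $k$ chores if every agent $i$ has a set $K\subseteq\pi_i$ with $|K|\le k$ and $c_i(\pi_i\setminus K)\le\alpha\cdot\PROP_i$.
\end{definition}

For additive costs and uniform $x$, we have $\PROP_i=\sum_{e\in E_i}c_i(\{e\})/n_e$, and $1$-PROP1 is the notion of PROP1 in \citep{SWL26}.

\begin{definition}[$(q,b,k)$-fairness]
An orientation $\pi$ is $(q,b,k)$-fair if every agent $i$ has a set $K\subseteq\pi_i$ with $|K|\le k$ such that $\pi_i\setminus K$ can be partitioned into $b$ possibly empty parts, each of cost at most $\QS_i(q)$.
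\end{definition}

\section{Rounding Fractional Orientations}

In this section, we prove the rounding theorem behind our guarantees.

\subsection{The Poisson Extension}

For a set function $f$ and $\lambda>0$, define the \emph{Poisson extension}
\[
P^\lambda_f(y)=F_f\bigl(1-\exp(-\lambda y)\bigr),\qquad y\in[0,1]^E.
\]

\begin{definition}
A smooth function $\Psi:[0,1]^E\to\mathbb{R}$ is \emph{exchange-concave} if, for all distinct $a,b\in E$ and all $\alpha,\beta\ge0$, its second derivative in the direction $\alpha\one_{\{a\}}-\beta\one_{\{b\}}$ is non-positive everywhere.
\end{definition}

Consider two chores $a,b$, and let every non-empty bundle cost $1$. The multilinear extension is $y_a+y_b-y_ay_b$, which is strictly convex along an exchange of $a$ for $b$. The Poisson extension is $1-\exp(-\lambda(y_a+y_b))$, which is concave. The next lemma shows that the substitution works in general.

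\begin{lemma}\label{lem:concave}
For every monotone $f:2^E\to\mathbb{R}$ and every $\lambda>0$, the function $P^\lambda_f$ is non-decreasing and exchange-concave.
\end{lemma}

\begin{proof}
Fix $y$ and let $R=R(1-\exp(-\lambda y))$. For any set function $h$, write $D_ah(S)=h(S\cup\{a\})-h(S)$. By the chain rule,
\begin{equation}\label{eq:gradient}
\frac{\partial P^\lambda_h}{\partial y_a}(y)
=\lambda\exp(-\lambda y_a)\,\Ex\bigl[h(R\cup\{a\})-h(R\setminus\{a\})\bigr]
=\lambda\,\Ex[D_ah(R)]
=\lambda P^\lambda_{D_ah}(y).
\end{equation}
The second equality holds because $D_ah(R)=0$ when $a\in R$, while the event $a\notin R$ has probability $\exp(-\lambda y_a)$ and is independent of $R\setminus\{a\}$. Since $D_af\ge0$, the function $P^\lambda_f$ is non-decreasing.

For distinct $a,b$, define the random variables
\[
A=f(R\cup\{a\})-f(R),\qquad B=f(R\cup\{b\})-f(R),\qquad C=f(R\cup\{a,b\})-f(R).
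\]
Then $D_aD_af(R)=-A$, $D_bD_bf(R)=-B$, and $D_aD_bf(R)=C-A-B$. Applying \eqref{eq:gradient} twice, the second derivative of $P^\lambda_f$ in the direction $\alpha\one_{\{a\}}-\beta\one_{\{b\}}$ equals
\[
\lambda^2\,\Ex\bigl[-\alpha^2A-\beta^2B+2\alpha\beta(A+B-C)\bigr].
\]
Let $M=\min\{A,B\}$. Monotonicity gives $M\ge0$ and $C\ge\max\{A,B\}$, so $A+B-C\le M$. Hence the expression inside the expectation is at most
\[
-\alpha^2M-\beta^2M+2\alpha\beta M=-(\alpha-\beta)^2M\le0. \qedhere
\]
\end{proof}

\subsection{Eliminating Cycles}

The following lemma uses the procedure of \citep{LST90,CKMV25}. We allow arbitrary integer column sums, which will be needed for goods in Section~\ref{sec:mixed}.

\begin{lemma}\label{lem:round}
Let $x\in[0,1]^{N\times E}$ have integer column sums, and let each $\Psi_i:[0,1]^E\to\mathbb{R}$ be non-decreasing and exchange-concave. Then there are sets $S_i\subseteq T_i\subseteq\supp x_i$ such that every item $e$ lies in exactly $\sum_ix_{ie}$ of the sets $T_i$, and every agent $i$ satisfies
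\[
|T_i\setminus S_i|\le1\qquad\text{and}\qquad\Psi_i(\one_{S_i})\le\Psi_i(x_i).
\]
\end{lemma}

\begin{proof}
Fix $\gamma>0$. We first prove the statement with an error of $2nm\gamma$ in the last inequality. Start with $y=x$. Let $H_y$ be the bipartite graph that joins agent $i$ to item $e$ when $0<y_{ie}<1$.

Suppose that $H_y$ contains a cycle $i_1,e_1,i_2,e_2,\ldots,i_L,e_L,i_{L+1}=i_1$. For each edge $(i,e)$ of the cycle, choose a weight
\begin{equation}\label{eq:weights}
w_{ie}>0\qquad\text{with}\qquad\Bigl|w_{ie}-\frac{\partial\Psi_i}{\partial y_e}(y_i)\Bigr|\le\gamma.
\end{equation}
This is possible because the derivative is non-negative. Set all other weights to zero. Define
\[
d_1=1,\qquad d_\ell=d_{\ell-1}\cdot\frac{w_{i_\ell e_{\ell-1}}}{w_{i_\ell e_\ell}}\quad(\ell=2,\ldots,L).
\]
Let $\Delta$ be the matrix that transfers an amount $d_\ell$ of $e_\ell$ from $i_\ell$ to $i_{\ell+1}$, for every $\ell$. Its column sums are zero, and $\langle w_i,\Delta_i\rangle=0$ for all $i\ne i_1$. Replacing $\Delta$ by $-\Delta$ if necessary, we also have $\langle w_{i_1},\Delta_{i_1}\rangle\le0$.

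Let $\tau>0$ be the largest number with $y+\tau\Delta\in[0,1]^{N\times E}$. For an agent $i$ on the cycle, $\Delta_i$ has exactly one positive entry and one negative entry. Exchange-concavity and \eqref{eq:weights} give
\[
\Psi_i(y_i+\tau\Delta_i)-\Psi_i(y_i)
\le\tau\langle\nabla\Psi_i(y_i),\Delta_i\rangle
\le\tau\langle w_i,\Delta_i\rangle+\gamma\|\tau\Delta_i\|_1
\le2\gamma.
\]
Replace $y$ by $y+\tau\Delta$. This preserves the column sums and all integral entries, and it makes at least one more entry integral. After at most $nm$ such steps, $H_y$ is a forest and $\Psi_i(y_i)\le\Psi_i(x_i)+2nm\gamma$ for all $i$.

Let $S_i=\{e:y_{ie}=1\}$. Since $\Psi_i$ is non-decreasing, $\Psi_i(\one_{S_i})\le\Psi_i(y_i)$. Start with $T_i=S_i$, and root every tree of $H_y$ that has an edge at an agent. Consider an item $e$ in such a tree. Its fractional entries sum to an integer $j\ge1$, and each is less than $1$. So $e$ has at least $j+1$ neighbors, and hence at least $j$ children. Add $e$ to $T_i$ for $j$ of these children. Now every item lies in the required number of sets. An agent has at most one parent, so $|T_i\setminus S_i|\le1$. Zero entries never change, so $T_i\subseteq\supp x_i$.

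There are only finitely many possible outputs $(S_i,T_i)_{i\in N}$. One of them therefore occurs for arbitrarily small $\gamma$, and it satisfies the inequality without error.
\end{proof}

\begin{theorem}\label{thm:round}
Let $x$ be a fractional orientation, let $f_1,\ldots,f_n$ be monotone set functions, and let $\lambda>0$ and $\theta=1-\exp(-\lambda)$. There are an orientation $\pi$ and sets $S_i\subseteq\pi_i\subseteq\supp x_i$ with $|\pi_i\setminus S_i|\le1$ such that, for all $i$,
\[
F_{f_i}(\theta\one_{S_i})\le P^\lambda_{f_i}(x_i).
\]
If $\lambda\le1$, the right-hand side is at most $F_{f_i}(x_i)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:concave}, we may apply Lemma~\ref{lem:round} with $\Psi_i=P^\lambda_{f_i}$. Take $\pi_i=T_i$, and note that $P^\lambda_{f_i}(\one_{S_i})=F_{f_i}(\theta\one_{S_i})$. For $\lambda\le1$, we have $1-\exp(-\lambda x_{ie})\le x_{ie}$, which gives the last claim.
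\end{proof}

The weights in \eqref{eq:weights} can be obtained by sampling the expectation in \eqref{eq:gradient}. This gives the following computational version, which is proved in Appendix~\ref{app:compute}.

\begin{proposition}\label{prop:compute}
Let $x$ be a rational fractional orientation, let $f_1,\ldots,f_n$ be monotone functions with $f_i(\emptyset)=0$ given by value oracles, and let $\epsilon\in(0,1)$. In randomized polynomial time, one can compute an orientation $\pi$ and sets $S_i\subseteq\pi_i\subseteq\supp x_i$ with $|\pi_i\setminus S_i|\le1$ such that, for all $i$,
\[
F_{f_i}(\tfrac12\one_{S_i})\le P^{\ln2}_{f_i}(x_i)+\epsilon f_i(\supp x_i).
\]
\end{proposition}

\section{Proportionality and Its Relaxations}

\subsection{Approximate PROP1 Fairness}

\begin{theorem}\label{thm:prop}
For monotone subadditive costs and shares defined by any fractional orientation $x$, a $2$-PROP1 orientation exists. Given value oracles and $\epsilon\in(0,1)$, a $(2+\epsilon)$-PROP1 orientation can be computed in randomized polynomial time.
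\end{theorem}

\begin{proof}
If $A$ is a uniformly random subset of $S$, then so is $S\setminus A$. Subadditivity therefore gives
\begin{equation}\label{eq:half}
c_i(S)\le\Ex[c_i(A)+c_i(S\setminus A)]=2F_{c_i}(\tfrac12\one_S).
\end{equation}
Apply Theorem~\ref{thm:round} with $f_i=c_i$ and $\lambda=\ln2$, so that $\theta=1/2$. We obtain $c_i(S_i)\le2F_{c_i}(x_i)=2\PROP_i$ for all $i$, which proves existence.

For the algorithm, set every entry of $x$ that is below $1/(4n)$ to zero, and rescale each column to sum to $1$. Call the result $x'$. Each column lost at most $1/4$ before rescaling, so $x'_{ie}\le\frac43x_{ie}$. Hence
\[
1-2^{-x'_{ie}}\le\tfrac43(\ln2)\,x_{ie}\le x_{ie},
\qquad\text{and so}\qquad
P^{\ln2}_{c_i}(x'_i)\le\PROP_i.
\]
Next, place each chore of $\supp x'_i$ independently in one of $4n$ parts, uniformly at random. These chores have $x_{ie}\ge1/(4n)$, so each part has expected cost at most $\PROP_i$. By subadditivity, $c_i(\supp x'_i)\le4n\PROP_i$. Apply Proposition~\ref{prop:compute} to $x'$ with accuracy $\epsilon/(8n)$. By \eqref{eq:half},
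\[
c_i(S_i)\le2\Bigl(\PROP_i+\frac{\epsilon}{8n}\cdot4n\PROP_i\Bigr)=(2+\epsilon)\PROP_i. \qedhere
\]
\end{proof}

For subadditive costs, a $2$-PROP1 orientation satisfies $c_i(\pi_i)\le2\PROP_i+\max_{e\in E_i}c_i(\{e\})$ for all $i$. Pareto improvements preserve this weaker bound, so some Pareto optimal orientation satisfies it as well. For XOS costs, another choice of $\lambda$ improves the factor.

\begin{proposition}
For XOS costs and shares defined by any fractional orientation, an $\frac{\eu}{\eu-1}$-PROP1 orientation exists.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:round} with $f_i=c_i$ and $\lambda=1$, so that $\theta=1-1/\eu$. Choose an additive function $a_i\le c_i$ with $a_i(S_i)=c_i(S_i)$. Then
$\theta c_i(S_i)=F_{a_i}(\theta\one_{S_i})\le F_{c_i}(\theta\one_{S_i})\le\PROP_i$.
\end{proof}

\subsection{A Matching Lower Bound for Simple Graphs}

We next show that the factor $2$ is not caused by large chores or by large values of $n_e$. Our graph joins the leaves of a tree to their ancestors, and the proof follows a forced path from the root. Similar arguments are used in graph coloring \citep{AKRWZ16}.

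\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ and all integers $k\ge0$ and $t\ge1$, there is an instance on a simple bipartite graph with monotone subadditive costs such that:
\begin{enumerate}
\item[(i)] $c_i(\{e\})=1$ for all $i$ and $e\in E_i$, and $c_i(E_i)=2t$ for all $i$;
\item[(ii)] $\Pr[c_i(R_i)\le t]\ge1-\delta$ and $t\le\PROP_i\le(1+\delta)t$ for all $i$;
\item[(iii)] in every orientation, some agent has cost $2t$ after removing any set of at most $k$ chores.
\end{enumerate}
In particular, for every $\alpha<2$ and every $k$, an $\alpha$-PROP$k$ orientation may fail to exist.
\end{theorem}

\begin{proof}
Let $s=k+t$. Choose $d\ge s+2t$ so large that $\Pr[\mathrm{Bin}(d,\frac12)>d-s]\le\delta$. Let $L_0=1$. For $h=1,\ldots,d$, choose $b_h\ge s+2t$ so large that
\[
\Pr\bigl[\mathrm{Bin}(b_h,2^{-L_{h-1}})<s\bigr]\le\delta,
\]
and let $L_h=b_hL_{h-1}$. Consider the rooted tree of height $d$ in which every node of height $h\ge1$ has $b_h$ children of height $h-1$. Such a node has $L_h$ leaves in its subtree. We create the instance as follows:
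\begin{itemize}
\item every node of the tree is an agent;
\item for every leaf $\ell$ and each of its $d$ proper ancestors $u$, there is one chore $(u,\ell)$ relevant to $u$ and $\ell$.
\end{itemize}
The resulting graph is simple and bipartite.

For an internal node $u$ and $S\subseteq E_u$, call a child of $u$ \emph{$S$-free} if $S$ contains no chore $(u,\ell)$ with $\ell$ in the subtree of that child. Let $\cD_u$ consist of the sets $S\subseteq E_u$ for which at least $s$ children are $S$-free. For a leaf $\ell$, let $\cD_\ell=\{S\subseteq E_\ell:|S|\le d-s\}$. Each family $\cD_i$ is closed under taking subsets and contains every subset of $E_i$ of size at most $2t$. By the choice of $d$ and the $b_h$, we have $\Pr[R_i\in\cD_i]\ge1-\delta$ for every agent $i$.

For $S\subseteq E_i$, define
\[
\ex_i(S)=\min\{|T|:S\setminus T\in\cD_i\},
\qquad
c_i(S)=\min\{|S|,t\}+\min\{\ex_i(S),t\}.
\]
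The function $\ex_i$ is monotone, grows by at most $1$ when a chore is added, and vanishes on sets of size at most $2t$. In particular, $c_i$ is monotone. To check subadditivity, let $A,B\subseteq E_i$ with $|A|\ge|B|$.
\begin{itemize}
\item If $|B|\ge t$, then $c_i(A\cup B)\le2t\le c_i(A)+c_i(B)$.
\item If $|A|<t$, then $\ex_i(A\cup B)=0$, so $c_i(A\cup B)\le|A|+|B|=c_i(A)+c_i(B)$.
\item If $|A|\ge t>|B|$, then $c_i(A\cup B)\le t+\min\{\ex_i(A)+|B|,t\}\le c_i(A)+|B|=c_i(A)+c_i(B)$.
\end{itemize}

We record two more facts. First, since $\ex_i(S)\le|S|$, we have $c_i(S)=2t$ whenever $\ex_i(S)\ge t$. Second, removing one chore frees at most one child. Hence, for an internal node $u$,
\begin{equation}\label{eq:nofree}
\text{if no child of $u$ is $S$-free, then }\ex_u(S)\ge s.
\end{equation}
Thus $\ex_u(E_u)\ge s$ for internal nodes, and $\ex_\ell(E_\ell)=s$ for leaves. This proves $c_i(E_i)=2t$, and the rest of (i) is immediate. Sets in $\cD_i$ cost at most $t$, which gives the probability bound in (ii) and $\PROP_i\le(1+\delta)t$. The bound $\PROP_i\ge t$ follows from \eqref{eq:half} with $S=E_i$.

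For (iii), suppose that in some orientation $\pi$ every agent can bring her cost below $2t$ by removing at most $k$ chores. Then $\ex_i(\pi_i)<k+t=s$ for all $i$. By \eqref{eq:nofree}, every internal node $u$ has a $\pi_u$-free child. Start at the root and repeatedly move to such a child, until a leaf $\ell$ is reached. No proper ancestor $u$ of $\ell$ holds the chore $(u,\ell)$. Hence $\pi_\ell=E_\ell$ and $\ex_\ell(\pi_\ell)=s$, a contradiction.

The last claim follows by choosing $\delta$ with $\alpha(1+\delta)<2$.
\end{proof}

\subsection{Mixtures of Goods and Chores}\label{sec:mixed}

The Poisson extension can be combined with the multilinear extension used for goods in \citep{CKMV25}. Suppose that each $E_i$ is partitioned into goods $E_i^+$ and chores $E_i^-$. An item may be a good for one agent and a chore for another. Agent $i$ has the valuation $v_i=g_i-c_i$, where $g_i(S)$ depends only on $S\cap E_i^+$ and $c_i(S)$ depends only on $S\cap E_i^-$.

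\begin{theorem}
Suppose that every $g_i$ is monotone submodular and every $c_i$ is monotone subadditive. Then there is an orientation in which every agent $i$, possibly after adding one relevant good or removing one chore, has value at least $\Ex[g_i(R_i)]-2\,\Ex[c_i(R_i)]$.
\end{theorem}

\begin{proof}
If an item is a good for some relevant agent, make it irrelevant to all agents for whom it is a chore. This does not decrease any agent's target value. We may therefore assume that each item is a good for all of its relevant agents or a chore for all of them.

For $i\in N_e$, let $x_{ie}=1/n_e$ if $e$ is a chore and $x_{ie}=1-1/n_e$ if $e$ is a good. Let all other entries be zero. For a good, $x_{ie}$ is the probability that the relevant agent $i$ misses it. The column sums are $1$ for chores and $n_e-1$ for goods. Define
\[
\Psi_i(y)=2P^{\ln2}_{c_i}(y)-F_{g_i}(1-y).
\]
The first term is non-decreasing and exchange-concave by Lemma~\ref{lem:concave}. The term $-F_{g_i}(1-y)$ is non-decreasing as well. Its second derivative in the direction $\alpha\one_{\{a\}}-\beta\one_{\{b\}}$ is $2\alpha\beta\,(\partial_a\partial_bF_{g_i})(1-y)$, which is non-positive by submodularity. So Lemma~\ref{lem:round} applies and gives sets $S_i\subseteq T_i$.

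Let $\pi_i=(T_i\cap E_i^-)\cup(E_i^+\setminus T_i)$. Each chore goes to one agent, and each good is missed by all but one of its relevant agents. Hence $\pi$ is an orientation. The bundle $B_i=(S_i\cap E_i^-)\cup(E_i^+\setminus S_i)$ equals $\pi_i$ or arises from it by adding one good or removing one chore. By \eqref{eq:half},
\[
-v_i(B_i)\le\Psi_i(\one_{S_i})\le\Psi_i(x_i)\le2\,\Ex[c_i(R_i)]-\Ex[g_i(R_i)]. \qedhere
\]
\end{proof}

If $c_i$ is additive, the linear function $F_{c_i}$ can replace $2P^{\ln2}_{c_i}$, and the factor for agent $i$ becomes $1$. For additive valuations, this recovers the existence of PROP1 orientations in \citep{SWL26}, though not the fractional Pareto optimality obtained there.

\section{Quantile Shares and Their Relaxations}

We now drop subadditivity and allow arbitrary monotone costs.

\begin{theorem}\label{thm:quantile}
For monotone costs and shares defined by any fractional orientation $x$, a $(1/\eu,2,1)$-fair orientation exists. Given value oracles and $\epsilon\in(0,\frac12)$, a $(1/\eu+\epsilon,2,1)$-fair orientation, together with the two parts of each bundle, can be computed in randomized polynomial time.
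\end{theorem}

We will apply Theorem~\ref{thm:round} to the indicator that a bundle costs more than the share. If a random half of a bundle meets the share with probability above $1/2$, then some split has two halves that both meet it. To reach the quantile $1/\eu$, we use a classical inequality from reliability theory \citep{BEM66,BP75}, and we include its short proof.

\begin{lemma}\label{lem:power}
Let $\cD\subseteq2^E$ be closed under taking subsets, and let $\rho(u)=\Pr[R(1-u)\in\cD]$ for $u\in[0,1]^E$. Then $\rho(u^s)\ge\rho(u)^s$ for every $s\in(0,1]$.
\end{lemma}

\begin{proof}
We use induction on $|E|$. If $E=\emptyset$, then $\rho$ is $0$ or $1$ and the claim holds. Otherwise, fix $e\in E$ and let $p=u_e$. Let $R'=R(1-u)\setminus\{e\}$, and define
\[
A=\Pr[R'\in\cD],\qquad B=\Pr[R'\cup\{e\}\in\cD].
\]
Then $A\ge B$ and $\rho(u)=pA+(1-p)B$. Both events are given by families on $E\setminus\{e\}$ that are closed under taking subsets. By induction,
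\[
\rho(u^s)\ge p^sA^s+(1-p^s)B^s=(pA)^s+B^s-(pB)^s.
\]
The function $z\mapsto z^s$ is concave and $pA\ge pB$. Comparing its increments over two intervals of length $(1-p)B$ gives
\[
B^s-(pB)^s\ge\bigl(pA+(1-p)B\bigr)^s-(pA)^s.
\]
The two inequalities imply $\rho(u^s)\ge\rho(u)^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
Let $t_i\ge0$ be thresholds, to be chosen below. Let $\cD_i=\{S:c_i(S)\le t_i\}$ and $p_i=\Pr[R_i\in\cD_i]$. Define $f_i(S)=0$ for $S\in\cD_i$ and $f_i(S)=1$ otherwise. Then $f_i$ is monotone and $f_i(\emptyset)=0$. Let $\rho_i$ be the function of Lemma~\ref{lem:power} for $\cD_i$. It is non-decreasing, and $\exp(-x_{ie})\ge1-x_{ie}$. Using the lemma with $s=\ln2$, we get
\begin{equation}\label{eq:boost}
1-P^{\ln2}_{f_i}(x_i)=\rho_i(2^{-x_i})\ge\rho_i(\exp(-x_i))^{\ln2}\ge\rho_i(1-x_i)^{\ln2}=p_i^{\ln2}.
\end{equation}

For existence, take $t_i=\QS_i(1/\eu)$. Then $p_i>1/\eu$, so $P^{\ln2}_{f_i}(x_i)<1/2$ by \eqref{eq:boost}. Apply Theorem~\ref{thm:round} with $\lambda=\ln2$, and let $A$ be a uniformly random subset of $S_i$. We have
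\[
\Pr[S_i\setminus A\notin\cD_i]=\Pr[A\notin\cD_i]=F_{f_i}(\tfrac12\one_{S_i})<\tfrac12.
\]
Hence, for some $A\subseteq S_i$, both $A$ and $S_i\setminus A$ cost at most $t_i$. Since $|\pi_i\setminus S_i|\le1$, the orientation is $(1/\eu,2,1)$-fair.

For the algorithm, draw $O(\epsilon^{-2}\log(2n/\delta))$ samples of $c_i(R_i)$ for each $i$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-\delta/3$ all $n$ empirical distribution functions are uniformly within $\epsilon/4$ of the true ones. Let $t_i$ be the smallest value at which the empirical distribution function of agent $i$ is at least $1/\eu+\epsilon/2$. Then
\[
p_i\ge1/\eu+\epsilon/4
\qquad\text{and}\qquad
\Pr[c_i(R_i)<t_i]\le1/\eu+\epsilon.
\]
The second inequality implies $t_i\le\QS_i(1/\eu+\epsilon)$. The derivative of $z^{\ln2}$ is at least $\ln2>2/3$ on $(0,1]$, so \eqref{eq:boost} gives $P^{\ln2}_{f_i}(x_i)\le\frac12-\frac\epsilon6$.

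Apply Proposition~\ref{prop:compute} with accuracy $\epsilon/12$ and failure probability $\delta/3$. It returns $\pi$ and sets $S_i$ with $F_{f_i}(\frac12\one_{S_i})\le\frac12-\frac{\epsilon}{12}$. A uniformly random split of $S_i$ then has both parts in $\cD_i$ with probability at least $\epsilon/6$. Trying $O(\epsilon^{-1}\log(2n/\delta))$ splits per agent finds such a split for all agents with probability at least $1-\delta/3$.
\end{proof}

We next show that no parameter in Theorem~\ref{thm:quantile} can be lowered.

\begin{proposition}\label{prop:quantile-tight}
Let $q\in(0,1)$, and let $b\ge1$ and $k\ge0$ be integers. For uniform $x$, a $(q,b,k)$-fair orientation may fail to exist in each of the following cases:
\begin{enumerate}
\item[(i)] $q<1/\eu$ and $k=1$, even for unconstrained instances with additive costs;
\item[(ii)] $b=1$, even for simple graphs with monotone subadditive costs;
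\item[(iii)] $k=0$, even for unconstrained instances with additive costs.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take $n$ agents and $n+1$ chores, with $c_i(S)=|S|$. The probability $\Pr[R_i=\emptyset]=(1-1/n)^{n+1}$ tends to $1/\eu$, so $\QS_i(q)=0$ for large $n$. Some agent receives at least two chores. After removing one, she cannot partition the rest into parts of cost zero.

For (ii), take the instance of Theorem~\ref{thm:lower} with $\delta<1-q$. Then $\QS_i(q)\le t$ for all $i$, but in every orientation some agent has cost $2t$ after removing any set of at most $k$ chores.

For (iii), take one unit chore and $n$ agents with $1-1/n>q$. Every share is zero, and some agent receives the chore.
\end{proof}

The construction of Theorem~\ref{thm:lower} also rules out every constant quantile share for monotone \emph{goods} in the orientation model. This contrasts with the positive results for unconstrained goods in \citep{BFHN24,JMR26}.

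\begin{corollary}
For every $\delta\in(0,1)$ and every integer $k\ge0$, there is an instance of goods with monotone valuations $v_i$ on a simple graph such that $\Pr[v_i(R_i)>0]\ge1-\delta$ for all $i$, while in every orientation some agent has value zero after adding any set of at most $k$ goods.
\end{corollary}

\begin{proof}
Take the instance of Theorem~\ref{thm:lower} and let $v_i(S)=2t-c_i(E_i\setminus S)$. This function is monotone, and $v_i(\emptyset)=0$ by (i). The set $E_i\setminus R_i$ has the same distribution as $R_i$, so (ii) gives $\Pr[v_i(R_i)\ge t]\ge1-\delta$. For any orientation $\pi$ of the graph, $(E_i\setminus\pi_i)_{i\in N}$ is also an orientation. Applying (iii) to it proves the second claim.
\end{proof}

\section{Conclusion}

Reading the refined proportional share as the cost of a lottery gives benchmarks that apply under arbitrary relevance and to all monotone costs. We showed that one orientation can approach these benchmarks for all agents at once. Up to one chore, the optimal factor for monotone subadditive costs is $2$. For arbitrary monotone costs, two parts at the quantile $1/\eu$ suffice, and neither number can be lowered.

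Several questions remain. Our proof that the factor $2$ and the second part are necessary relies on relevance constraints, so better guarantees may hold in the unconstrained model with equal entitlements. Our algorithms are randomized, and we do not know whether a deterministic algorithm with polynomially many value queries can match them. Finally, we obtain Pareto optimality only for the bound $2\PROP_i+\max_{e\in E_i}c_i(\{e\})$, and we leave open whether it is compatible with $2$-PROP1 itself.

\appendix

\section*{Appendix}

\section{Proof of Proposition~\ref{prop:compute}}\label{app:compute}

\begin{proof}
If $f_i(\supp x_i)=0$, the required inequality holds for every $S_i\subseteq\supp x_i$. For each other agent, scale $f_i$ so that $f_i(\supp x_i)=1$. In both cases, $f_i$ now takes values in $[0,1]$ on subsets of $\supp x_i$.

Run the procedure in the proof of Lemma~\ref{lem:round} with $\Psi_i=P^{\ln2}_{f_i}$ and $\gamma=1/\lceil2nm/\epsilon\rceil$. If all weights satisfy \eqref{eq:weights}, the total error for each agent is at most $2nm\gamma\le\epsilon$, as required. It remains to compute the weights and to bound the sizes of the numbers.

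There are at most $nm$ steps, and each needs at most $2n$ weights. By \eqref{eq:gradient}, the derivative for an edge $(i,e)$ is
\[
(\ln2)\cdot\Ex\bigl[f_i(R\cup\{e\})-f_i(R)\bigr],\qquad R=R(1-2^{-y_i}).
\]
Since $R\cup\{e\}\subseteq\supp x_i$, the random variable lies in $[0,1]$. We sample $R$ using dyadic probabilities that are within $\gamma/(8m)$ of the true ones, keeping zero probabilities equal to zero. This changes the expectation by at most $\gamma/8$. By Hoeffding's inequality, the average of $O(\gamma^{-2}\log(2nm/\delta))$ fresh samples is within $\gamma/8$ of its expectation, except with probability $\delta/(2n^2m)$. We multiply the average by a rational number in $[0,1]$ that is within $\gamma/4$ of $\ln2$. This gives an estimate in $[0,1]$ with error at most $\gamma/2$.

Let $w_{ie}$ be the smallest multiple of $\gamma/2$ that is strictly greater than this estimate. Then $w_{ie}$ is positive and within $\gamma$ of the derivative. By a union bound, all weights satisfy \eqref{eq:weights} with probability at least $1-\delta$.

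Every weight on a cycle is $\gamma/2$ times a positive integer that is at most $2/\gamma+1$. Hence $\Delta$ can be scaled to an integer matrix whose entries have $O(n\log(1/\gamma))$ bits. The step length $\tau$ equals $y_{ie}/|\Delta_{ie}|$ or $(1-y_{ie})/|\Delta_{ie}|$ for some edge $(i,e)$. So if $D$ is a common denominator of the entries of $y$ before a step, then $D|\Delta_{ie}|$ is one after it. The encoding length of each entry therefore remains polynomial over the at most $nm$ steps. Finding cycles and rounding the forest also take polynomial time.
\end{proof}

\end{document}
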